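# A Robust Kronecker Theorem: Which Signals Have a Low-Rank Plus Sparse Hankel Matrix?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that the $N\times N$ Hankel matrix of a signal $z$ is the sum of a rank-$r$ matrix and a sparse matrix. Robust spectral recovery takes both summands to be Hankel, whereas robust principal component analysis does not. We determine what the unstructured decomposition alone implies about $z$.

If the sparse part has at most $k\le N/(128r)$ nonzeros per row and column, then, away from its two ends, $z$ is a spectrally sparse signal of order at most $r$ with at most $2k$ outliers. No incoherence is needed. The threshold $N/r$ is sharp up to a constant: above it, $z$ can differ almost everywhere from every spectrally sparse signal of bounded order.

At bounded rank this failure has only one cause: $z$ may be a *multi-dimensional* spectrally sparse signal read along a digital line. Agreement with a rank-$r$ matrix on any fraction $\delta>0$ of the entries forces $z$ to match such a signal on a positive fraction of the samples. The dimension is polynomial in $r$ and $\log(1/\delta)$, and dimension of order $\sqrt r$ can be necessary. Moreover, these signals account for the entire Hamming distance from a Hankel matrix to the matrices of bounded rank.

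## I. Introduction

This paper concerns the converse of the model behind robust recovery of spectrally sparse signals. Such a signal has the form

$$x(t)=\sum_{j=1}^r a_j\omega_j^t,\qquad a_j,\omega_j\in\mathbb C\setminus\{0\},\tag{1}$$

where $\omega_j$ encodes a frequency and a damping factor. In applications such as NMR spectroscopy one records $z=x+s$, with $s$ a sparse vector of outliers. The Hankel matrix $\mathcal H(z)=\mathcal H(x)+\mathcal H(s)$ is then low-rank plus sparse.

This observation underlies Robust-EMaC [2], SAP [3], the ASAP algorithm of Cai, Cai, Wang and Yin [1], and later methods such as [4]. Algebraic decoders for the same model are studied in [5]. The authors of [1] point out that $\mathcal H(z)$ could also be passed to a general robust principal component analysis (RPCA) solver, which ignores the Hankel structure. That suggests a question. *If $\mathcal H(z)$ is low-rank plus sparse merely as a matrix, must $z$ be a corrupted spectrally sparse signal? If not, what else can it be?*

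Without the sparse part, the answer is Kronecker's theorem and its finite versions [6]. Identifiability results for RPCA [7] need an incoherent low-rank part and a corruption ratio $O(1/r)$. Structured approximation results such as [8] measure error in norm, so they do not control the number of incorrect entries.

The theory of matrix rigidity does count entries. Random Hankel matrices over $\mathbb F_2$ are far from low rank [9]. Every complex Hankel matrix can nevertheless be brought to rank $o(N)$ by $N^\varepsilon$ changes per row [10]. The rigidity of the triangular all-ones matrix is known exactly [11]. These results do not describe which Hankel matrices are close to low rank.

The closest earlier work is in additive combinatorics. For $r=1$, the relation $z(a+b)=u(a)v(b)$ on many pairs is essentially a partial Freiman homomorphism, whose structure was found by Gowers [12] and by Green and Tao [13]. We know of no corresponding theorem for $r\ge2$, where the factors of the low-rank matrix obey no evident group law.

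**Table I.** What closeness of $\mathcal H(z)$ to an arbitrary rank-$r$ matrix implies.

| | Mismatches | Conclusion about $z$ |
|---|---|---|
| Kronecker [6] | none | order $\le r$, away from the ends |
| Theorem 1 | $k\le N/(128r)$ per row and column | the same, up to $2k$ outliers |
| Theorem 4 | $2N/(r-2)$ per row and column | may be far from every signal of bounded order |
| Theorems 2, 3 | any fixed fraction below $1$ | explained by signals on digital lines |

We make two contributions, summarized in Table I. First, we locate the corruption level up to which the unstructured and structured models agree. Second, we classify the signals that appear beyond that level at bounded rank. The main idea is that sliding a correct submatrix along the anti-diagonals acts linearly on the factors of the low-rank matrix. Many of the resulting linear maps commute, and they supply the shift operators of a signal in more dimensions.

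### A. Formulation and Assumptions

Let $n=2N-1$ and $z=(z(0),\dots,z(n-1))\in\mathbb C^n$. For a signal of even length, discard one sample. Put $[\mathcal H(z)]_{a,b}=z(a+b)$ for $0\le a,b<N$. We consider

$$\mathcal H(z)=L+S,\qquad \operatorname{rank}L\le r,\tag{2}$$

where $r\geq1$ and neither $L$ nor $S$ is assumed to be Hankel. We use one of two assumptions.

**A1.** *$S$ is $k$-sparse, meaning that each row and each column has at most $k$ nonzero entries.*

**A2.** *$S$ vanishes on a set $\Gamma$ of at least $\delta N^2$ entries, where $0<\delta\le1$.*

A1 is the usual deterministic RPCA model. A2 is much weaker: it allows $99\%$ of the entries to be wrong, in any pattern.

**Definition.** A function $X:\mathbb Z^{d+1}\to\mathbb C$ has *order at most $r$* if

$$X(y)=p^TG^yq,\qquad G^y:=G_0^{y_0}G_1^{y_1}\cdots G_d^{y_d},$$

for some $p,q\in\mathbb C^r$ and commuting invertible $r\times r$ matrices $G_i$. The class $\mathcal S(r,d)$ consists of the signals

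$$x(t)=X\big(t,\lfloor\theta_1t+\phi_1\rfloor,\dots,\lfloor\theta_dt+\phi_d\rfloor\big),\tag{3}$$

where $X$ has order at most $r$ and $\theta_i,\phi_i\in\mathbb R$.

For diagonal $G_i$, the function $X$ is a $(d+1)$-dimensional spectrally $r$-sparse signal, with damping of either sign. Non-diagonalizable $G_i$ give the polynomial factors that already occur in Kronecker's theorem. Formula (3) reads $X$ along a line rounded to the grid, which we call a *digital line* with $d$ slopes. In particular, $\mathcal S(r,0)$ is the model (1) with repeated nodes allowed.

### B. Notations and Paper Organization

We write $M(a,b)$ for a matrix entry and $M^\dagger$ for the pseudoinverse. The column and row spaces are $\operatorname{col}M$ and $\operatorname{row}M$. The fraction of entries in which two matrices differ is $\operatorname{dist}(M,M')$, and $\{u\}=u-\lfloor u\rfloor$.

Section II states the structure theorems. Section III gives examples showing their sharpness. Section IV contains the proofs, and Section V lists open questions.

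## II. Structure Theorems

### A. Below the Threshold

**Theorem 1 (Sparse Regime).** *Assume (2) and A1, with an integer $k\ge1$.*

*(a) If $N\ge128rk$, there is $x\in\mathcal S(r,0)$ such that $x(t)=z(t)$ for all but at most $2k$ of the integers $t\in[32rk,\;n-32rk]$.*

*(b) Suppose that $L$ has rank $r$ and is $\mu$-incoherent: the rows of $U$ and $V$ in its compact SVD $U\Sigma V^*$ have squared norm at most $\mu r/N$. If $N>6\mu rk$, then $L$ and $S$ are Hankel.*

**Remark 1.** Part (b) is a short uniqueness argument in the spirit of [7]. Part (a) is the substantive statement. Under its hypotheses, (2) need not be unique and $L$ need not be Hankel. The proof extracts $x$ from a suitable row of $L$.

### B. Above the Threshold

**Theorem 2 (Inverse Theorem).** *There is an absolute constant $C$ with the following property. Assume (2) and A2, and put $D=(2r\log(4/\delta))^C$. Then there are $d\le D$ and $x\in\mathcal S(r,d)$ such that $x(t)=z(t)$ for at least $e^{-D}N$ elements $t$ of $\{a+b:(a,b)\in\Gamma\}$.*

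The order of $x$ is at most the original rank, and $D$ does not depend on $N$. If a larger order is allowed, almost none of the agreement is lost, and a converse holds.

**Theorem 3 (Characterization).**

*(a) For every $r$ and $\varepsilon>0$ there is $R=R(r,\varepsilon)$ with the following property. For every $N$, every $z$ and every $L$ of rank at most $r$, some $x\in\mathcal S(R,R)$ satisfies*

$$\operatorname{dist}(\mathcal H(z),\mathcal H(x))\le\operatorname{dist}(\mathcal H(z),L)+\varepsilon.$$

*(b) If $x\in\mathcal S(r,d)$ and $m\ge1$ is an integer, then $\mathcal H(x)$ is the sum of a matrix of rank at most $rm^d$ and a $(2dN/m)$-sparse matrix.*

Consequently, every sequence of signals $z_N\in\mathbb C^{2N-1}$ satisfies

$$\inf_r\,\limsup_{N\to\infty}\,\min_{\operatorname{rank}L\le r}\operatorname{dist}(\mathcal H(z_N),L)=\inf_{r,d}\,\limsup_{N\to\infty}\,\min_{x\in\mathcal S(r,d)}\operatorname{dist}(\mathcal H(z_N),\mathcal H(x)).$$

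**Remark 2.** Theorem 1 applies to ranks up to a constant multiple of $N$. Theorem 2 is informative up to a small power of $\log N$, and Theorem 3 concerns fixed rank. All three count exact agreements and make no claim about additive noise.

### C. Extension to Multi-Dimensional Signals

Theorem 2 extends to a signal $z$ on $\{0,\dots,n-1\}^\ell$. The additive map $\iota(t)=\sum_it_in^{i-1}$ turns $z$ into a signal of length $n^\ell$. The $\ell$-level Hankel matrix of $z$ is a submatrix of the Hankel matrix of this long signal, and it occupies at least a $4^{-\ell}$ fraction of the entries.

Extend $L$ by zeros and apply Theorem 2 with $4^{-\ell}\delta$ in place of $\delta$. Then $z(t)=x(\iota(t))$ on a positive fraction of the samples. This has the form (3), with $t$ a vector and each $\theta_it$ a linear form.

## III. Examples

### A. Sums of Sawtooth Waves

**Theorem 4 (Necessity of Extra Dimensions).** *Let $1,\theta_1,\dots,\theta_d$ be real numbers that are linearly independent over $\mathbb Q$, and let the same hold for $c_1,\dots,c_d$. Put $z(t)=\sum_{i=1}^dc_i\{\theta_it\}$.*

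*(a) For every integer $m\geq1$, the matrix $\mathcal H(z)$ is the sum of a matrix of rank at most $dm+2$ and a $(2dN/m)$-sparse matrix.*

*(b) For each fixed $R$, a signal $x\in\mathcal S(R,d-1)$ agrees with $z$ on only $o(n)$ of the $n$ samples, uniformly in $x$, as $n\to\infty$.*

Take $d=1$ and $m=r-2$, with $r\ge3$. A single sawtooth wave then satisfies A1 with $k\le2N/(r-2)$. Yet it differs almost everywhere from every spectrally sparse signal of bounded order. So the threshold in Theorem 1(a) is sharp up to a constant.

Now take $m=4d$. This gives A2 with $\delta=1/2$ at rank $4d^2+2$. So Theorem 2 needs at least $\lfloor\sqrt{r-2}/2\rfloor$ slopes, and its polynomial bound on $d$ is optimal apart from the exponent.

### B. Step Signals

The end zones in Theorem 1(a) are also necessary. Let $N\ge128rk$, and let $z$ be the indicator of $t<t_0:=\lfloor rk/2\rfloor$. Lemma 6 below, applied to the $t_0\times t_0$ corner with $m=r$, gives (2) and A1. Any $x$ as in Theorem 1(a) has $r$ consecutive zeros, so $x=0$. It is therefore wrong on each of the first $t_0$ samples.

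For part (b), let $N=rk$ with $r,k\ge2$, and let $z$ be the indicator of $t<N$. Let $L$ be the indicator of $\lfloor a/k\rfloor+\lfloor b/k\rfloor\le r-1$. Then $L$ has rank $r$ and $\mu=1$, and $S$ is $k$-sparse, but $L$ is not Hankel. So the constant $6$ cannot be lowered below $1$.

## IV. Proofs

### A. Auxiliary Lemmas

**Lemma 5.**

*(i) A $k$-sparse matrix of rank $j$ has at most $jk$ nonzero rows and at most $jk$ nonzero columns.*

*(ii) For matrices of equal size,*

$$\operatorname{rank}(A+B)\ge\operatorname{rank}A+\operatorname{rank}B-\dim(\operatorname{col}A\cap\operatorname{col}B)-\dim(\operatorname{row}A\cap\operatorname{row}B).$$

*(iii) Suppose that the translates of $x:\mathbb Z\to\mathbb C$ span a space of finite dimension $\rho$. Then $x$ has order exactly $\rho$. Each element of that space is determined by any $\rho$ consecutive values, and every contiguous $\rho\times\rho$ block of $[x(a+b)]$ is invertible.*

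*Proof.* For (i), consider the supports of $j$ spanning columns or rows. For (ii), take full-rank factorizations, write $A+B=[U_A\;U_B][V_A\;V_B]^T$, and apply Sylvester's rank inequality.

For (iii), the shift $G$ acts invertibly on the space, and $x(t)=(G^tx)(0)$. A representation of smaller size would make the space smaller. Every element satisfies the recurrence given by the characteristic polynomial of $G$, whose extreme coefficients are nonzero. Finally, $G^{-1}$ is a polynomial in $G$, so $x$ is a cyclic vector. Hence any $\rho$ consecutive translates of $x$ form a basis. ∎

The next lemma is a version of the staircase construction in [11].

**Lemma 6.** *Let $\alpha_a,\beta_b$ be real numbers and $m\ge1$ an integer. The $N\times N$ matrix $\mathbf 1[\alpha_a+\beta_b\ge1]$ differs by a $(2N/m)$-sparse matrix from a $0/1$ matrix with at most $m$ distinct rows.*

*Proof.* After sorting the rows and columns, a monotone lattice path of $2N$ steps separates the zeros from the ones. Cut it into at most $m$ segments of at most $\lceil2N/m\rceil$ steps. Their bounding boxes occupy disjoint sets of rows and disjoint sets of columns. A box that contains an entry has sides at most $\lceil2N/m\rceil-1$. Set all entries in the boxes to zero. Rows belonging to the same segment are now equal. ∎

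**Lemma 7.** *Let $W$ have rank at most $R$, and let $m\geq1$ be an integer. Some $0/1$ matrix with at most $2^m$ distinct columns is within distance $R/(m+1)$ of $\mathbf 1[W(a,b)=0]$.*

*Proof.* Sample $m$ rows independently and uniformly. Predict a zero at $(a,b)$ exactly when row $a$ lies in the span of the sampled rows that vanish in column $b$. There are at most $2^m$ predicted columns, and every predicted zero is correct.

Fix $b$ and any $m+1$ rows. Among those vanishing in column $b$, at most $R$ lie outside the span of the others vanishing there. By symmetry, the prediction fails on a random row with probability at most $R/(m+1)$. Average over $b$ and choose a good sample. ∎

We also quote three results. In the first two, $K\ge2$ and the implied constants are absolute.

**Lemma 8.**

*(i) (Noncommutative Balog–Szemerédi–Gowers theorem; Tao [15, Section 5].) Let $P_1,P_2$ be subsets of a group, each with at most $N$ elements. Suppose that at least $N^2/K$ pairs in $P_1\times P_2$ have their product in a set of size at most $KN$. Then there are a set $Q=Q^{-1}$ and an element $y$ such that*

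$$|P_2\cap Qy|\ge K^{-O(1)}N,\qquad |Q^m|\le K^{O(m)}N\quad(m\ge1).$$

*(ii) (Sanders [16, Theorem 1.1].) Let $A$ be a finite nonempty subset of an abelian group with $|A+A|\le K|A|$. Then $2A-2A$ contains a set*

$$H+\Big\{\sum_{i=1}^d\xi_ig_i:\ \xi_i\in\mathbb Z,\ |\xi_i|\le\ell_i\Big\}$$

*of size at least $e^{-O(\log^7K)}|A|$. Here $H$ is a finite subgroup, $d=O(\log^6K)$, and all the displayed sums are distinct.*

*(iii) (Mahler; see [17, Chapter VIII].) Suppose that a symmetric convex body $\mathcal B\subset\mathbb R^d$ contains no nonzero point of a lattice $\Lambda$. Then the dual lattice contains linearly independent $\eta_1,\dots,\eta_d$ with $|\eta_j\cdot\xi|\le(d!)^2$ for all $\xi\in\mathcal B$.*

### B. The Sparse Regime

*Proof of Theorem 1.* Put $m=32rk$. In Parts 1–3 we have $N\ge4m$.

**Part 1: One band of rows.** Fix $0\le a_0\le N-m$ and let $J=[a_0+m,\,a_0+N)$. We claim that some signal of order at most $2r$ differs from $z$ in at most $k$ samples of $J$.

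View row $a$ of $L$ as the sequence $y_a(t)=L(a,t-a)$ on $[a,a+N)$. Say that two rows *conflict* if these sequences differ somewhere on their common domain. For each $h$, the matrix

$$L(a,b+h)-L(a+h,b)=S(a+h,b)-S(a,b+h),\qquad 0\le a,b<N-h,$$

has rank at most $2r$ and is $2k$-sparse. By Lemma 5(i), rows $a$ and $a+h$ conflict for at most $4rk$ values of $a$.

The band of rows $[a_0,a_0+m)$ therefore contains fewer than $4rkm$ conflicting pairs. So one of its rows, say $y$, conflicts with at most $8rk=m/4$ others. Call the remaining rows of the band *good*. Then $L(a,b)=y(a+b)$ whenever $a$ is good and $a+b\in J$. Also, $y$ differs from $z$ in at most $k$ samples.

The first $m/2$ rows of the band include $r+1$ good rows, and these are linearly dependent. The dependence gives a recurrence of order less than $m/2$, with nonzero extreme coefficients, that $y$ satisfies on every window inside $J$. Hence $y|_J$ extends to a signal $x$ on $\mathbb Z$ of order $\rho<m/2$.

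If $\rho>0$, the band contains at least $m/(2\rho)$ disjoint groups of $\rho$ consecutive rows. One group contains at least $\rho/2$ good rows. On the columns $[m,m+\rho)$ these rows equal $x(a+b)$, so they are independent by Lemma 5(iii). Thus $\rho\le2r$, which proves the claim.

**Part 2: Joining the bands.** Apply Part 1 with $a_0=0$, $\lfloor(N-m)/2\rfloor$ and $N-m$. The middle interval $J$ overlaps each of the other two in at least $m\ge4r(2k+1)$ samples.

On such an overlap, the difference of the two signals has at most $2k$ nonzeros, so it has $4r$ consecutive zeros. Its order is at most $4r$, so it vanishes identically. The three signals are therefore a single signal $x$, of order $\rho\le2r$.

The first and last intervals cover $[m,n-m]$. Hence $x$ and $z$ differ there in at most $2k$ samples.

**Part 3: The order is at most $r$.** Assume $\rho>0$, and restrict all matrices to the rows and columns in $[m/2,N-m/2)$. On this block $\mathcal H(x)$ has rank $\rho$, and

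$$W:=L-\mathcal H(x)=\mathcal H(z-x)-S$$

is $3k$-sparse. Let $j=\operatorname{rank}W$, so that $W$ has at most $3jk$ nonzero rows.

The block contains at least $3m/(2r)=48k$ disjoint groups of $\rho$ consecutive rows. One group contains at most $j/16$ nonzero rows of $W$. A vector in $\operatorname{col}\mathcal H(x)$ is determined by its entries on this group, so

$$\dim(\operatorname{col}\mathcal H(x)\cap\operatorname{col}W)\le j/16.$$

The same holds for the row spaces. Lemma 5(ii) gives $r\ge\rho+j-j/8\ge\rho$, which proves (a).

**Part 4: The incoherent case.** Put $\nu=\mu r/N<1$. A subspace of $\operatorname{col}L$ supported on $i$ coordinates has dimension at most $\nu i$, as the trace of its orthogonal projector shows. The same holds for $\operatorname{row}L$.

In particular, deleting one row and one column preserves the rank. So $L_1(a,b)=L(a+1,b)$ and $L_2(a,b)=L(a,b+1)$, for $0\le a,b<N-1$, both have rank $r$.

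Their difference $W=L_2-L_1$ is $2k$-sparse. Suppose that it has rank $j\ge1$. Counting the deleted row as part of the support gives

$$\dim(\operatorname{col}L_1\cap\operatorname{col}W)\le\nu(2jk+1)\le3\nu jk,$$

and likewise for the row spaces. Lemma 5(ii) yields $r\ge r+j(1-6\nu k)>r$, a contradiction. Hence $L_1=L_2$, so $L$ and $S$ are Hankel. ∎

### C. The Inverse Theorem

In this subsection, $X\gtrapprox Y$ and $Y\lessapprox X$ both mean

$$X\ge\exp\!\big(-(2r\log(4/\delta))^{O(1)}\big)\,Y.$$

Losses of this form may be multiplied together a number of times that is polynomial in $r\log(4/\delta)$.

The use of the Balog–Szemerédi–Gowers and Freiman-type theorems follows the scalar arguments of [12], [13]. Parts 1–3 construct the abelian group that those arguments require.

*Proof of Theorem 2.* Write $L(a,b)=v(b)^Tu(a)$ with $u(a),v(b)\in\mathbb C^r$.

**Part 1: Many correct submatrices of full rank.** Let $\lambda=(\delta/2)^{r^2}/(4r)$. Call a set $A$ of rows *spread* if each proper subspace of $\operatorname{span}u(A)$ contains $u(a)$ for at most $\lambda|A|$ elements $a\in A$.

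Every nonempty set of rows has a spread subset of relative size at least $\lambda^r$. Indeed, while the condition fails, pass to the rows in an offending subspace. Each such step lowers the dimension.

Remove spread subsets of this kind until fewer than $\delta N/4$ rows remain, and do the same for the columns. The leftover rows and columns contain at most $\delta N^2/2$ entries. So there are spread sets $A,B$, each of size at least $\lambda^r\delta N/4$, such that $\Gamma$ has density at least $\delta/2$ in $A\times B$.

Let $\rho$ be the rank of $L$ on $A\times B$. If $\rho=0$, then $z(a+b)=0$ on $\Gamma\cap(A\times B)$. This accounts for at least $\delta|B|/2$ samples, and $x=0$ proves the theorem. Assume from now on that $\rho\ge1$.

Choose $\mathbf a\in A^r$ and $\mathbf b\in B^r$ uniformly. By two applications of Jensen's inequality, all pairs $(a_i,b_j)$ lie in $\Gamma$ with probability at least $(\delta/2)^{r^2}=4r\lambda$. The vectors $u(a_i)$ fail to span $\operatorname{span}u(A)$ with probability at most $r\lambda$, and similarly for the $v(b_j)$.

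Call $(\mathbf a,\mathbf b)$ a *frame* if all $(a_i,b_j)\in\Gamma$ and $[L(a_i,b_j)]$ has rank $\rho$. We have shown that there are $\gtrapprox N^{2r}$ frames.

Refactor $L$ on $A\times B$ so that $u,v$ take values in $\mathbb C^\rho$. For every frame, the matrices

$$U(\mathbf a)=[u(a_1)\ \cdots\ u(a_r)],\qquad V(\mathbf b)=[v(b_1)\ \cdots\ v(b_r)]$$

then have full row rank.

**Part 2: Shifts act linearly.** Two frames have the same table of sums $a_i+b_j$ exactly when they have the form $(\mathbf a,\mathbf b)$ and $(\mathbf a+h,\mathbf b-h)$ for an integer $h$. There are at most $(2N)^{2r-1}$ tables. By Cauchy–Schwarz, there are $\gtrapprox N^{2r+1}$ such ordered pairs of frames. Each pair satisfies

$$V(\mathbf b-h)^TU(\mathbf a+h)=[z(a_i+b_j)]_{j,i}=V(\mathbf b)^TU(\mathbf a).$$

Therefore

$$U(\mathbf a+h)=M\,U(\mathbf a),\qquad M=\big(V(\mathbf b-h)^T\big)^\dagger V(\mathbf b)^T.\tag{4}$$

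The matrix $M$ is invertible, because the left side has rank $\rho$. The key point is that $M$ does not depend on $\mathbf a$.

At the cost of a factor $r!$, assume that the first $\rho$ columns of $U(\mathbf a)$ are independent. Fix the most popular value of $\mathbf b$ and of the differences $\Delta_i=a_i-a_1$. Then $M=M(h)$, and there remain $\gtrapprox N^2$ pairs $(t,t')=(a_1,a_1+h)$.

Put $g(t)=[u(t+\Delta_1)\ \cdots\ u(t+\Delta_\rho)]$. For each remaining pair, $g(t)$ and $g(t')$ are invertible, $(t,b_1)\in\Gamma$, and

$$g(t')g(t)^{-1}=M(t'-t),\qquad z(t+b_1)=v(b_1)^Tg(t)e_1.\tag{5}$$

**Part 3: Many of the matrices commute.** Work in the group $\mathbb Z\times GL_\rho(\mathbb C)$. Let $P$ consist of the elements $(t,g(t))$, and $P'$ of the elements $(t',g(t'))$, that arise from these pairs. By (5), $\gtrapprox N^2$ pairs in $P'\times P^{-1}$ have their product in a set of size at most $2N$.

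Lemma 8(i) gives a symmetric set $Q$ and an element $y$ with $|yP\cap Q|\gtrapprox N$ and $|Q^m|\lessapprox N$ for $m\le10$. Write

$$Q_1:=yP\cap Q=\{(t,f(t)):t\in T_1\}.$$

Here $T_1$ lies in an interval of $N$ integers. By (5), there are a fixed vector $p$ and an integer $t_*$ such that

$$z(t+t_*)=p^Tf(t)e_1\qquad(t\in T_1).\tag{6}$$

Each of these integers $t+t_*$ equals $a+b$ for some $(a,b)\in\Gamma$.

A *fiber* of $Q^m$ is the set of its elements with a given integer coordinate. Multiplication maps $(\text{fiber})\times Q_1$ injectively into $Q^{m+1}$, because the elements of $Q_1$ have distinct integer coordinates. Hence there is an integer $F\lessapprox1$ such that

$$\text{every fiber of }Q^m,\ m\le8,\text{ has at most }F\text{ elements.}\tag{7}$$

From the matrix coordinates of $Q^2$, choose a basis $E_1,\dots,E_s$ of their linear span. Then $s\le r^2$. As $t$ ranges over $T_1$, the conjugate $f(t)^{-1}E_if(t)$ stays in a single fiber of $Q^4$. By (7), all $s$ conjugates are constant on some $T_2\subset T_1$ with $|T_2|\ge F^{-r^2}|T_1|\gtrapprox N$.

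Fix $t_0\in T_2$ and put $\varphi(t)=f(t)f(t_0)^{-1}$ for $t\in T_2$. Each $\varphi(t)$ commutes with every $E_i$. It also lies in their span. So the matrices $\varphi(t)$ commute with one another, and

$$\mathcal A=\{(t-t_0,\varphi(t)):t\in T_2\}\subset Q^2$$

generates an abelian group. Moreover, $|\mathcal A\mathcal A|\le|Q^4|\lessapprox|\mathcal A|$.

**Part 4: The additional dimensions.** Apply Lemma 8(ii) to $\mathcal A$, in multiplicative notation. We obtain $H\mathcal P\subset\mathcal A^2\mathcal A^{-2}\subset Q^8$ with $|H\mathcal P|\gtrapprox N$, where

$$\mathcal P=\Big\{\Big(w\cdot\xi,\ \prod_{i=1}^dW_i^{\xi_i}\Big):\xi\in\mathbb Z^d\cap\mathcal B\Big\},\qquad\mathcal B=\prod_{i=1}^d[-\ell_i,\ell_i].$$

Here $w\in\mathbb Z^d$, the $W_i$ commute, and $d\le(2r\log(4/\delta))^{O(1)}$. Distinct $\xi$ give distinct elements. Dropping trivial directions, we may assume that every $\ell_i\ge1$.

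The finite group $H$ lies in the fiber over $0$, so $|H|\le F$. By averaging, some translate of $H\mathcal P$ contains at least

$$\frac{|\mathcal A|\,|H\mathcal P|}{|\mathcal AH\mathcal P|}\ge\frac{|\mathcal A|\,|H\mathcal P|}{|Q^{10}|}\gtrapprox N$$

elements of $\mathcal A$. The same therefore holds for a translate of $\mathcal P$. Thus, for fixed $t_1$ and $W_0$, there are $\gtrapprox N$ elements $t\in T_2$ with

$$t-t_1=w\cdot\xi(t),\qquad\varphi(t)=W_0\prod_iW_i^{\xi_i(t)},\qquad\xi(t)\in\mathbb Z^d\cap\mathcal B.\tag{8}$$

**Part 5: The digital line.** If $d=0$, then (6) and (8) finish the proof. Otherwise let

$$\Lambda=\{\xi\in\mathbb Z^d:w\cdot\xi\equiv0\pmod{2N}\}.$$

Its dual lattice is $\mathbb Z^d+\mathbb Z\,w/(2N)$.

The integer coordinates of $\mathcal P$ have absolute value less than $2N$. So every point of $\Lambda\cap\mathcal B$ gives an element of the fiber of $Q^8$ over $0$. A nonzero point of $\Lambda$ in $\mathcal B/(F+1)$ would give $F+1$ such elements through its multiples, contradicting (7).

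Lemma 8(iii) now gives independent dual vectors $\eta_1,\dots,\eta_d$ with $|\eta_j\cdot\xi|\le(d!)^2(F+1)\lessapprox1$ on $\mathcal B$. Write $\eta_j\in\mathbb Z^d+\theta_jw$. Then

$$\eta_j\cdot\xi(t)=\theta_j(t-t_1)-\lfloor\theta_j(t-t_1)\rfloor+k_j(t),$$

where the $k_j(t)$ are integers of absolute value $\lessapprox1$. On a subset of $\gtrapprox N$ values of $t$, all $d$ of these integers are constant.

Since the $\eta_j$ are independent, on this subset $\xi(t)$ is a fixed real affine function of $t$ and the numbers $\lfloor\theta_j(t-t_1)\rfloor$. Choose each $\log W_i$ to be a polynomial in $W_i$, so that the logarithms commute. Then

$$\prod_iW_i^{\xi_i(t)}=\exp\Big(\sum_i\xi_i(t)\log W_i\Big)=G_*\,G_0^t\prod_{j=1}^dG_j^{\lfloor\theta_j(t-t_1)\rfloor}$$

for commuting invertible $\rho\times\rho$ matrices $G_*,G_0,\dots,G_d$.

Substitute this into (8) and (6), using $f(t)=\varphi(t)f(t_0)$. The class $\mathcal S(\rho,d)$ is invariant under translation. So $z$ agrees with one of its members on $\gtrapprox N$ samples of the required form. ∎

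### D. The Characterization

Direct sums and Kronecker products of the matrices $G_i$ show that

$$\mathcal S(r,d)+\mathcal S(r',d')\subset\mathcal S(r+r',d+d'),\qquad\mathcal S(r,d)\cdot\mathcal S(r',d')\subset\mathcal S(rr',d+d').\tag{9}$$

Affine functions on $\mathbb Z^{d+1}$ have order at most $2$, by using unipotent $2\times2$ matrices. Hence, for $0\le\beta<\beta'\le1$,

$$\mathbf 1[\beta\le\{\theta t\}<\beta']=\lfloor\theta t-\beta\rfloor-\lfloor\theta t-\beta'\rfloor\in\mathcal S(2,2).\tag{10}$$

Parts 2 and 3 below are related to the regularity theory of sets of bounded VC dimension [14].

*Proof of Theorem 3.* We begin with (b). For each slope,

$$\lfloor\theta_i(a+b)+\phi_i\rfloor=\lfloor\theta_ia\rfloor+\lfloor\theta_ib+\phi_i\rfloor+\kappa_i(a,b),$$

where $\kappa_i(a,b)=\mathbf 1[\{\theta_ia\}+\{\theta_ib+\phi_i\}\ge1]$ is the carry. In the formula for $x(a+b)$, replace each $\kappa_i$ by its approximation from Lemma 6. This changes at most $2dN/m$ entries per row and column.

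The rows now fall into at most $m^d$ classes, within each of which all carries depend only on $b$. Each class has rank at most $r$, because the $G_i$ commute. This proves (b).

For (a), let $\Gamma$ be the set where $L$ and $\mathcal H(z)$ agree. Below, *bounded* means bounded in terms of $r$ and $\varepsilon$.

**Part 1: A bounded list.** Start with $x_1=0$. Call a sample $t$ *covered* if $z(t)=x_j(t)$ for some signal already chosen. While at least $\varepsilon N^2$ elements of $\Gamma$ lie on uncovered anti-diagonals, apply Theorem 2 to those elements and add the resulting signal.

Each step covers at least $e^{-D}N$ new samples. The process therefore ends with a bounded list $x_1,\dots,x_J$. Each member has order at most $r$ and a bounded number of slopes.

**Part 2: A simple labeling.** Let $\ell(a,b)$ be the least $j$ with $L(a,b)=x_j(a+b)$, or $1$ if there is none. Then $x_{\ell(a,b)}(a+b)=z(a+b)$ for at least $|\Gamma|-\varepsilon N^2$ pairs.

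By (b), each $\mathcal H(x_j)$ is within distance $\varepsilon/J$ of a matrix $L_j$ of bounded rank. Apply Lemma 7 to each $L-L_j$ with error $\varepsilon/J$. Define $\tilde\ell$ from the approximate zero patterns in the same way as $\ell$. Then $\operatorname{dist}(\ell,\tilde\ell)\le2\varepsilon$, and $\tilde\ell$ has a bounded number $M$ of distinct columns. Put

$$F_j(t)=\frac1N\,\#\{(a,b):a+b=t,\ \tilde\ell(a,b)=j\}.$$

We obtain

$$N\sum_{t,j}F_j(t)\,\mathbf 1[x_j(t)=z(t)]\ge|\Gamma|-3\varepsilon N^2.\tag{11}$$

**Part 3: One signal on each cell.** Each $F_j$ is a sum of at most $M$ convolutions $N^{-1}\mathbf 1_A*\mathbf 1_B$ with $A,B\subset[0,N)$. By Cauchy–Schwarz and Parseval's identity on $\mathbb Z/n\mathbb Z$,

$$F_j(t)=\sum_\xi c_{j,\xi}\,e^{2\pi\imath\xi t/n},\qquad\sum_\xi|c_{j,\xi}|\le M.$$

Keep the at most $M/\tau$ coefficients of modulus at least $\tau$. The discarded part has mean square at most $\tau M$.

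Partition the samples into cells according to the values $\lfloor K\{\xi t/n\}\rfloor$, over all frequencies $\xi$ kept for any $j$. On a cell, each truncated sum varies by at most $2\pi M/K$. Let $\bar F_j\ge0$ be the cellwise average of $F_j$. Its root mean square distance from $F_j$ is at most $\sqrt{\tau M}+2\pi M/K$. So bounded choices of $1/\tau$ and of the integer $K$ give

$$\sum_{t,j}|F_j(t)-\bar F_j(t)|\le\varepsilon N.\tag{12}$$

On each cell, let $x$ equal the $x_j$ that agrees with $z$ most often there. By (9) and (10), $x\in\mathcal S(R,R)$ for a bounded $R$. The choice of $x$ ensures that

$$\sum_{t,j}\bar F_j(t)\,\mathbf 1[x(t)=z(t)]\ge\sum_{t,j}\bar F_j(t)\,\mathbf 1[x_j(t)=z(t)].$$

Now $N\sum_jF_j(t)$ is the length of the $t$-th anti-diagonal. By (11) and two uses of (12), the matrices $\mathcal H(x)$ and $\mathcal H(z)$ agree in at least $|\Gamma|-5\varepsilon N^2$ entries. Replacing $\varepsilon$ by $\varepsilon/5$ proves (a). ∎

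### E. Sawtooth Waves

*Proof of Theorem 4.* We have

$$\{\theta(a+b)\}=\{\theta a\}+\{\theta b\}-\mathbf 1[\{\theta a\}+\{\theta b\}\ge1].$$

Applying Lemma 6 to each of the $d$ carries proves (a).

For (b), suppose that for some $c>0$ and arbitrarily large $n$, a signal $x\in\mathcal S(R,d-1)$ agrees with $z$ on at least $cn$ samples. Let $X,\theta'_j,\phi'_j$ define $x$. Write the points of $\mathbb Z^{2d}$ as $(\tau,m,m')\in\mathbb Z\times\mathbb Z^d\times\mathbb Z^{d-1}$, and put

$$Y(\tau,m,m')=X(\tau,m')-\sum_ic_i(\theta_i\tau-m_i).$$

Then $Y$ has order at most $R+2$. It vanishes on a set $Z_0$ of at least $cn$ points of the form $\big(t,(\lfloor\theta_it\rfloor)_i,(\lfloor\theta'_jt+\phi'_j\rfloor)_j\big)$. All differences of these points lie in

$$\mathcal T=\{(\tau,m,m'):|\tau|<n,\ |m_i-\theta_i\tau|<1,\ |m'_j-\theta'_j\tau|<1\},$$

which has at most $4^dn$ elements. Let $\pi(\tau,m,m')=(\tau,m)$.

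**Part 1: Subspaces contain few differences.** We claim that for every proper subspace $\Pi\subset\mathbb R^{d+1}$, only $o(n)$ elements of $\mathcal T$ project into $\Pi$, uniformly in $\Pi$ and $x$.

Fix an integer $K$. By Dirichlet's theorem, there are integer vectors $(\tau,m)$ with arbitrarily large $\tau$ and $|m_i-\theta_i\tau|\le1/K$ for all $i$. These vectors span $\mathbb R^{d+1}$. Otherwise they would satisfy an integer linear equation, and letting $\tau\to\infty$ would give a rational relation among $1,\theta_1,\dots,\theta_d$.

Fix a basis of such vectors. One member $w$ lies outside $\Pi$. The $K$ sets $(\pi\mathcal T\cap\Pi)+lw$, for $0\le l<K$, are disjoint. They lie in the region $|\tau|<n+O_K(1)$, $|m_i-\theta_i\tau|<2$. Hence

$$|\pi\mathcal T\cap\Pi|\le4^d\big(2n+O_K(1)\big)/K.$$

The map $\pi$ is at most $2^{d-1}$-to-one on $\mathcal T$, and $K$ is arbitrary. The claim follows.

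**Part 2: A cube of zeros.** We follow the proof of Szemerédi's cube lemma [18]. Suppose that $Z_{j-1}\subset Z_0$ has $\Omega(n)$ elements. Let $\Pi$ be spanned by the projections of the last $\min(d,j-1)$ vectors chosen so far.

By Part 1, only $o(n^2)$ pairs from $Z_{j-1}$ have a difference that projects into $\Pi$. So there is $v_j\in\mathcal T$ with $\pi v_j\notin\Pi$ such that $Z_j=Z_{j-1}\cap(Z_{j-1}-v_j)$ has $\Omega(n)$ elements.

Perform $s=(R+3)(d+1)$ steps and choose $y_0\in Z_s$. Then $Y$ vanishes at all points $y_0+\sum_j\epsilon_jv_j$ with $\epsilon_j\in\{0,1\}$. Any $d+1$ consecutive vectors $\pi v_j$ are linearly independent.

**Part 3: A lattice of zeros.** Write $Y(y)=p^TG^yq$ with matrices of size $R+2$. Define

$$V_0=\operatorname{span}(G^{y_0}q),\qquad V_j=V_{j-1}+G^{v_j}V_{j-1}.$$

By Part 2, $p^T$ annihilates every $V_j$. The dimension increases at most $R+2$ times, so $V_j=V_{j+1}=\dots=V_{j+d+1}$ for some $j$.

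This space is invariant under $G^{v_{j+1}},\dots,G^{v_{j+d+1}}$, and hence under their inverses. So $Y(y_0+v)=0$ for every integer combination $v$ of $v_{j+1},\dots,v_{j+d+1}$.

Some nontrivial combination has all $d$ coordinates $(\tau,m')$ equal to zero. Since the projections are independent, it has $m\ne0$. But then

$$0=Y(y_0+v)-Y(y_0)=\sum_ic_im_i\ne0,$$

a contradiction. ∎

## V. Conclusion

We have described the signals whose Hankel matrix is low-rank plus sparse when no structure is imposed on the summands. Up to a corruption ratio of order $1/r$, they are corrupted spectrally sparse signals away from the ends. Beyond that ratio and at bounded rank, they are corrupted multi-dimensional spectrally sparse signals on digital lines.

Three questions remain open. The first is the true number of slopes in Theorem 2, which for $\delta=1/2$ lies between order $\sqrt r$ and a fixed power of $r$. The second is whether, under A1, that number can be bounded in terms of $rk/N$ alone, which would extend the classification to large ranks. The third is to find a version that tolerates additive noise.

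## References

[1] H. Cai, J.-F. Cai, T. Wang, and G. Yin, "Accelerated structured alternating projections for robust spectrally sparse signal recovery," arXiv:1910.05859.

[2] Y. Chen and Y. Chi, "Robust spectral compressed sensing via structured matrix completion," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[3] S. Zhang and M. Wang, "Correction of corrupted columns through fast robust Hankel matrix completion," *IEEE Trans. Signal Process.*, vol. 67, 2019.

[4] H. Cai, L. Huang, X. Lu, and J. You, "Accelerating ill-conditioned Hankel matrix recovery via structured Newton-like descent," arXiv:2406.07409.

[5] E. L. Kaltofen and C. Pernet, "Sparse polynomial interpolation codes and their decoding beyond half the minimal distance," arXiv:1403.3594.

[6] G. Heinig and K. Rost, *Algebraic Methods for Toeplitz-like Matrices and Operators*. Birkhäuser, 1984.

[7] V. Chandrasekaran, S. Sanghavi, P. A. Parrilo, and A. S. Willsky, "Rank-sparsity incoherence for matrix decomposition," *SIAM J. Optim.*, vol. 21, 2011.

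[8] M. Kapralov, C. Musco, and K. Sheth, "Sublinear time low-rank approximation of Hankel matrices," arXiv:2511.21418.

[9] O. Goldreich and A. Tal, "Matrix rigidity of random Toeplitz matrices," *Comput. Complexity*, vol. 27, 2018.

[10] Z. Dvir and A. Liu, "Fourier and circulant matrices are not rigid," *Theory Comput.*, vol. 16, 2020.

[11] P. Pudlák and Z. Vavřín, "Computation of rigidity of order $n^2/r$ for one simple matrix," *Comment. Math. Univ. Carolin.*, vol. 32, 1991.

[12] W. T. Gowers, "A new proof of Szemerédi's theorem for arithmetic progressions of length four," *Geom. Funct. Anal.*, vol. 8, 1998.

[13] B. Green and T. Tao, "An inverse theorem for the Gowers $U^3(G)$ norm," *Proc. Edinb. Math. Soc.*, vol. 51, 2008.

[14] O. Sisask, "Convolutions of sets with bounded VC-dimension are uniformly continuous," *Discrete Anal.*, 2021.

[15] T. Tao, "Product set estimates for non-commutative groups," *Combinatorica*, vol. 28, 2008.

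[16] T. Sanders, "On the Bogolyubov–Ruzsa lemma," *Anal. PDE*, vol. 5, 2012.

[17] J. W. S. Cassels, *An Introduction to the Geometry of Numbers*. Springer, 1959.

[18] E. Szemerédi, "On sets of integers containing no four elements in arithmetic progression," *Acta Math. Acad. Sci. Hungar.*, vol. 20, 1969.
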